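\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}^{\ast}}
\newcommand{\Pp}{\mathbb{P}^{\ast}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{\LARGE \bf
A Proof by Symmetry of the Inner Bounds for\\
Empirical Coordination with Two Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inner bounds of Mylonakis, Stavrou and
Skoglund for empirical coordination with two descriptions, in their
setting of a memoryless source and finite alphabets. We plant an ideal
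sample in the usual random codebook. Symmetry shows that, with high
probability, the best entry of the codebook contains no planted word, so
the sample can be removed at no loss. The only outside result used is
the weak law of large numbers.
\end{abstract}

\section{Introduction}

A node that coordinates its actions with a remote source should keep
doing so, if less accurately, when one of its incoming messages is lost.
Mylonakis, Stavrou and Skoglund \cite{mss} modeled this requirement by
combining the {\it multiple description problem} \cite{wolf} with
{\it empirical coordination} \cite{cuff} under a fidelity criterion
\cite{mssfid}. They proved two inner bounds. The first follows El Gamal
and Cover \cite{egc}. The second, which contains the first, follows
Zhang and Berger \cite{zb}. In this paper, we give a simpler proof of
both.

The difficulty is to show that a random codebook contains a tuple of
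words that fits the source. Different tuples share words, so they are
not independent trials. The proof in \cite{mss} counts the typical
tuples and bounds the variance of the count, as in the classical mutual
covering lemma \cite{egvdm}, \cite[Ch.~8]{egk}. Other proofs of that
lemma use resolvability \cite{lcv}, or a weighted count together with
the inequality of Chebyshev or of Talagrand \cite{lyv}.

The simplest earlier proofs of the Zhang--Berger bound that we know are
those of \cite{yag} and \cite{leg}. Yassaee, Aref and Gohari
\cite[Sec.~IV-C]{yag} use a stochastic encoder with likelihood-ratio
weights. Their method applies Jensen's inequality to the reciprocal of
the total weight, and then evaluates the conditional mean of that total
according to the words that two tuples share. Li and El Gamal
\cite[Sec.~IV-B]{leg} reach a corner point with four applications of
their strong functional representation lemma, which rests on a Poisson
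process construction. They finish with Carath\'eodory's theorem,
variable-length coding and time sharing.

In this work, the encoder just takes the best tuple. For the analysis,
we plant in the codebook a tuple that has exactly the desired joint law
with the source. The best tuple is at least as good as the planted one,
and we show that it is unlikely to contain any planted word. The only
probability that we compute about the codebook is that each of $N$
symmetric candidates wins with probability $1/N$. No count or total
weight is formed, so there is no moment to estimate and no calculation
for pairs of tuples. The proof needs no typicality estimates, covering
lemma or representation lemma, and it reaches the whole region without
time sharing.

Several ingredients are borrowed. The codebook is that of \cite{mss},
which comes from \cite{egc,zb}. Planting is a standard device for random
structures \cite{aco}. It is combined with a second moment in
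\cite{mnsz} to prove the spread lemma, and choosing an extremal solution
after adding a known one recalls the minimum fragments of \cite{pp}. An
auxiliary variable correlated with one codeword appears in \cite{lcv}.
For a single list of independent words, Elkayam and Feder \cite{ef}
analyze lossy coding through ranks with random tie-breaking, and Agarwal
and Mitter \cite{am} relate random covering to random packing. Our
inequality \eqref{eq:change} is the change of measure used in
information-spectrum converses for channel coding \cite{vh,han}. The
part that we have not seen elsewhere is the reduction in Steps 1--3 of
Section~\ref{sec:proof2}, which handles the shared words by passing to
a sub-array.

\section{Definitions}

We recall the problem of \cite{mss}. As there, all alphabets are finite
and rates are in nats. Bold letters denote sequences of length $n$, and
$p^n$ is the $n$-fold product of a probability mass function (PMF) or
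conditional PMF $p$. The source is $\bX\sim p_0^n$ on $\mathbb X^n$. The
target is a PMF $\pi(x,y)\triangleq p_0(x)p_{Y|X}(y|x)$ on
$\mathbb X\times\mathbb Y$.

\begin{definition}[Joint type]
The joint type $P_{\bx,\mathbf y}$ assigns to $(x,y)$ the fraction of
positions $k$ at which $(x_k,y_k)=(x,y)$. The same notation is used for
any number of sequences.
\end{definition}

\begin{definition}[Total variation]
For PMFs on a common alphabet,
$\|p-q\|_{TV}\triangleq\frac12\sum_a|p(a)-q(a)|$. We write
$N_\Delta(\pi)$ for the set of PMFs within distance $\Delta$ of $\pi$.
\end{definition}

\begin{definition}[Coordination code]
A code of length $n$ and rates $(R_1,R_2)$ maps $\bx$ to two messages,
the $j$th of which takes at most $e^{nR_j}$ values. Decoders $1$, $2$
and $12$ see the first message, the second message and both messages,
respectively. Decoder $i$ outputs $\hat{\bY}_i\in\mathbb Y^n$. All maps
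are deterministic.
\end{definition}

\begin{definition}[Achievability and region]
A tuple $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})$ is achievable if, for
every sufficiently large $n$, some code of length $n$ and rates
$(R_1,R_2)$ satisfies
\begin{equation*}
\E\|P_{\bX,\hat{\bY}_i}-\pi\|_{TV}\le\Delta_i,\qquad i=1,2,12.
\end{equation*}
The region $R^I_{p_0}(p_{Y|X})$ is the closure of the set of achievable
tuples.
\end{definition}

\section{Main Results}

The following are Theorems 1 and 2 of \cite{mss}, with $Y_i$ written for
$\hat Y^{(i)}$. They hold for every $p_0$ and $p_{Y|X}$ on finite
alphabets.

\begin{theorem}\label{th:1}
Let $(X,Y_1,Y_2,Y_{12})$ satisfy $X\sim p_0$ and
$p_{X,Y_i}\in N_{\Delta_i}(\pi)$ for $i=1,2,12$. If
\begin{align*}
R_j&\ge I(X;Y_j),\qquad j=1,2,\\
R_1+R_2&\ge I(X;Y_1,Y_2,Y_{12})+I(Y_1;Y_2),
\end{align*}
then $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})\in R^I_{p_0}(p_{Y|X})$.
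\end{theorem}

\begin{theorem}\label{th:2}
Let $(X,U,Y_1,Y_2,Y_{12})$, with $U$ on any finite alphabet, satisfy
$X\sim p_0$ and $p_{X,Y_i}\in N_{\Delta_i}(\pi)$ for $i=1,2,12$. If
\begin{align*}
R_j&\ge I(X;U,Y_j),\qquad j=1,2,\\
R_1+R_2&\ge I(X;U)+I(X;U,Y_1,Y_2,Y_{12})\\
&\quad+I(Y_1;Y_2|U),
\end{align*}
then $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})\in R^I_{p_0}(p_{Y|X})$.
\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:1}}

Take $U$ constant in Theorem \ref{th:2}, which is proved next.

\subsection{Proof of Theorem \ref{th:2}}\label{sec:proof2}

\begin{itemize}

\item \textit{Setup:}
Put $Z\triangleq(U,Y_1,Y_2,Y_{12})$, let $p$ be the PMF of $(X,Z)$, and
let
\begin{equation*}
q(z)\triangleq p(u)\,p(y_1|u)\,p(y_2|u)\,p(y_{12}|u,y_1,y_2).
\end{equation*}
Conditional PMFs given null events are fixed arbitrarily. Note that
$q(z)>0$ whenever $p(z)>0$. For $S\subseteq\{1,2\}$, define $Z_S$ by
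$Z_\emptyset=U$, $Z_{\{j\}}=(U,Y_j)$ and $Z_{\{1,2\}}=Z$, and set
\begin{equation*}
D_S\triangleq\E\log\frac{p(Z_S|X)}{q(Z_S)}.
\end{equation*}
Since $p$ and $q$ have the same marginal on $(U,Y_j)$,
\begin{gather*}
D_\emptyset=I(X;U),\qquad D_{\{j\}}=I(X;U,Y_j),
\end{gather*}
and the formula for $q$ gives
\begin{equation*}
D_{\{1,2\}}=I(X;Z)+I(Y_1;Y_2|U).
\end{equation*}
Put $r_0\triangleq I(X;U)$ and $r_j\triangleq R_j-r_0\ge0$ for $j=1,2$.
The rate hypotheses say that $r_0+\sum_{j\in S}r_j\ge D_S$ for every
$S$. Fix $\epsilon>0$ and let
$M_k\triangleq\lceil e^{n(r_k+2\epsilon)}\rceil\ge2$ for $k=0,1,2$. Then
\begin{equation}\label{eq:size}
M(S)\triangleq M_0\prod_{j\in S}M_j\ge e^{n(D_S+2\epsilon)}.
\end{equation}

\item \textit{Codebook design:}
A {\it cell} is a triple $w=(w_0,w_1,w_2)$ with
$w_k\in\{1,\dots,M_k\}$. For all values of the indices and for $j=1,2$,
draw the following words, each with fresh randomness:
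\begin{align*}
\bU(w_0)&\sim p^n_U,\\
\bY_j(w_0,w_j)&\sim p^n_{Y_j|U}\big(\cdot\,|\,\bU(w_0)\big).
\end{align*}
Then draw each $\bY_{12}(w)$, again with fresh randomness, from
$p^n_{Y_{12}|U,Y_1,Y_2}$ given $\bU(w_0)$, $\bY_1(w_0,w_1)$ and
$\bY_2(w_0,w_2)$. These four words form the tuple $\bZ(w)$ of cell $w$.
It has PMF $q^n$.

\item \textit{Encoder design:}
Define the cost
\begin{equation*}
c(\bx,\bz)\triangleq\|P_{\bx,\bz}-p\|_{TV}\in[0,1].
\end{equation*}
Given $\bx$, take the lexicographically first cell $w$ that minimizes
$c(\bx,\bZ(w))$. Message $j$ is $(w_0,w_j)$. It takes at most
$M_0M_j\le e^{n(R_j+5\epsilon)}$ values when $n$ is large.

\item \textit{Decoder design:}
Decoder $j=1,2$ outputs $\bY_j(w_0,w_j)$, and decoder $12$ outputs
$\bY_{12}(w)$.

\item \textit{Performance analysis:}
By Lemma \ref{lem:tv} (in the Appendix) and the triangle inequality,
\begin{equation*}
\|P_{\bX,\hat{\bY}_i}-\pi\|_{TV}\le\min_w c(\bX,\bZ(w))+\Delta_i
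\end{equation*}
for $i=1,2,12$. We will show that, with the codebook independent of
$\bX$,
\begin{equation*}
\gamma_n\triangleq\E\min_w c(\bX,\bZ(w))\longrightarrow0.
\end{equation*}

\textbf{Step 1: Plant an ideal tuple.}
Consider a second experiment, with probability $\Pp$ and expectation
$\Ep$. Draw $(\bX,\bZ^\ast)\sim p^n$. Use the four words of $\bZ^\ast$
as the words of cell $(1,1,1)$, and draw all other words by the rule
above. Rank the cells by increasing cost $c(\bX,\bZ(w))$, breaking ties
by an independent, uniformly random ordering of the cells. Let
$W=(W_0,W_1,W_2)$ be the best cell.

The cells with $w_0\ne1$ are generated independently of
$(\bX,\bZ^\ast)$, so their joint law with $\bX$ is the same in the two
experiments. If $W_0\ne1$, one of these cells costs no more than the
planted cell. Since $c\le1$,
\begin{align}
\gamma_n&\le\Ep\min_{w:\,w_0\ne1}c(\bX,\bZ(w))\nonumber\\
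&\le\Ep c(\bX,\bZ^\ast)+\Pp(W_0=1).\label{eq:plant}
\end{align}
The first term tends to zero by Lemma \ref{lem:lln} (in the Appendix).
It remains to bound the second.

\textbf{Step 2: Pass to a sub-array.}
For $S\subseteq\{1,2\}$, let
\begin{equation*}
A_S\triangleq\big\{w:\ w_j\ne1\text{ for all }
j\in\{1,2\}\setminus S\big\}.
\end{equation*}
Let $F_S$ be the event that the best cell of $A_S$ has $w_0=1$ and
$w_j=1$ for all $j\in S$. Suppose that $W_0=1$, and take
$S=\{j\in\{1,2\}:W_j=1\}$. Then $W$ lies in $A_S$, so it is the best
cell of $A_S$, and $F_S$ occurs. Hence
\begin{equation}\label{eq:union}
\Pp(W_0=1)\le\sum_{S\subseteq\{1,2\}}\Pp(F_S).
\end{equation}

\textbf{Step 3: Use symmetry.}
Run the second experiment with arbitrary fixed values $(\bx,\bz)$ in
place of $(\bX,\bZ^\ast)$. The only planted words that occur in cells of
$A_S$ are those of $\bz_S$. Every other word of such a cell is drawn
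given words of the same cell only. So the probability of $F_S$ is a
function $f_S(\bx,\bz_S)$ of $\bx$ and $\bz_S$ alone.

Now keep $\bx$ fixed and draw $\bz$ from $q^n$. This produces the
original random codebook, whose law does not change when the values of
any one of the three indices are permuted. Since $A_S$ is a product set,
such permutations can carry any cell of $A_S$ to any other while
preserving $A_S$. The best cell of $A_S$ is therefore uniform on $A_S$.
The event $F_S$ prescribes its indices $w_0$ and $w_j$, $j\in S$, which
are unrestricted in $A_S$. Thus, for every $\bx$,
\begin{equation}\label{eq:sym}
\sum_{\bz_S}q^n(\bz_S)f_S(\bx,\bz_S)=\frac1{M(S)}.
\end{equation}

\textbf{Step 4: Change the measure.}
Let $B_S$ be the set of pairs $(\bx,\bz_S)$ with
$p^n(\bz_S|\bx)>e^{n(D_S+\epsilon)}q^n(\bz_S)$. Using $f_S\le1$ on $B_S$
and \eqref{eq:sym} outside it, we get
\begin{align}
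\Pp(F_S)&=\sum_{\bx,\bz_S}p_0^n(\bx)\,p^n(\bz_S|\bx)\,f_S(\bx,\bz_S)
\nonumber\\
&\le p^n(B_S)+\frac{e^{n(D_S+\epsilon)}}{M(S)}.\label{eq:change}
\end{align}
The last term is at most $e^{-n\epsilon}$ by \eqref{eq:size}. Under
$p^n$, the logarithm of $p^n(\bz_S|\bx)/q^n(\bz_S)$ is a sum of $n$
i.i.d.\ terms of mean $D_S$, so $p^n(B_S)\to0$ by Lemma \ref{lem:lln}.

Together, \eqref{eq:plant}, \eqref{eq:union} and \eqref{eq:change} give
$\gamma_n\to0$. For every large $n$, some fixed codebook therefore has
expected minimum cost at most $\epsilon$. So
\begin{equation*}
(R_1+5\epsilon,\,R_2+5\epsilon,\,\Delta_1+\epsilon,\,
\Delta_2+\epsilon,\,\Delta_{12}+\epsilon)
\end{equation*}
is achievable. The region is closed, and letting $\epsilon\to0$ proves
the theorem. \hfill$\blacksquare$

\end{itemize}

\section{Appendix}

We record the two standard facts used above.

\begin{lemma}[Marginals]\label{lem:tv}
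Passing to a marginal does not increase total variation.
\end{lemma}

Indeed,
$\sum_a|\sum_b(p(a,b)-q(a,b))|\le\sum_{a,b}|p(a,b)-q(a,b)|$.

\begin{lemma}[Weak law of large numbers]\label{lem:lln}
Let $\mathbf V=(V_1,\dots,V_n)$ be i.i.d.\ with PMF $p$ on a finite
alphabet. For every real function $g$ on the support of $p$, the average
$\frac1n\sum_k g(V_k)$ converges in probability to $\E g(V_1)$. In
particular, $\E\|P_{\mathbf V}-p\|_{TV}\to0$.
\end{lemma}

For the last claim, take $g$ to be the indicator of each letter in turn.
Then $\|P_{\mathbf V}-p\|_{TV}$ tends to zero in probability, and it is
bounded by one.

\end{document}
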